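\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\val}{\mathit{val}}
\newcommand{\load}{\mathit{load}}
\newcommand{\code}{\mathit{code}}
\newcommand{\Stub}{\mathsf{Stub}}
\newcommand{\Fork}{\mathsf{Fork}}
\newcommand{\Gate}{\mathsf{Gate}}
\newcommand{\Arc}{\mathsf{Arc}}
\newcommand{\Band}{\mathsf{Band}}
\newcommand{\Drain}{\mathsf{Drain}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}

\begin{document}

\title{The Complexity of Ordering BDD Variables\\to Minimise the Maximum 1-Level Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
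\maketitle

\begin{abstract}\noindent
  The memory demands of the BDD package Adiar are predicted from the maximum
  $1$-level cut of a Binary Decision Diagram (BDD), i.e.\ the largest number of
  arcs that cross the boundary between two adjacent levels. This cut depends on
  the variable order. We ask how hard it is to find the order that minimises it.

  An order with the fewest nodes can be computed from the truth table of an
  $n$-variable function in $O(n^2 3^n)$ time. We show that, under the
  Exponential Time Hypothesis (ETH), an order with the smallest cut cannot be
  computed from it in $2^{o(n \log n)}$ time. Trying all $n!$ orders is then
  optimal up to the constant in the exponent.

  On the other hand, we find an order within a factor $1+\varepsilon$ of the
  optimum in $(2/\varepsilon)^{O(n)}$ time. For fixed $\varepsilon$, this is
  polynomial in the length of the truth table. Under Gap-ETH, this too is
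  optimal up to the constant in the exponent, for every sufficiently small fixed
  $\varepsilon$.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Binary Decision Diagrams (BDDs)~\cite{Bryant1986} represent Boolean functions as
acyclic graphs in which the variables are tested in a fixed order. The package
Adiar~\cite{Adiar2022} processes such a graph one level at a time. The nodes stay
on disk, while the arcs from the processed part to the rest wait in a priority
queue. Hence, the amount of internal memory that is needed depends on a cut of
the BDD rather than on its size. S{\o}lvsten and Van de Pol~\cite{Cuts2023}
formalise this with \emph{$i$-level cuts} and bound the queues of an operation in
terms of the cuts of its inputs. Their experiments single out the maximum
$1$-level cut as the best quantity to keep track of.

Their analysis takes the variable order as given. Yet, choosing this order is the
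main way to control the cost of a BDD. If memory is measured by the cut, then one
should ask which order minimises the cut, and how to find it.

A first idea is to minimise the number of nodes instead. This can miss the
optimal cut by a factor linear in the number $n$ of variables. A second idea is
to adapt the $O(n^2 3^n)$ dynamic program of Friedman and
Supowit~\cite{Friedman1990}, on which exact BDD minimisation is based. It uses
that the number of nodes on a level depends on the \emph{set} of variables above
it, but not on their order. This is not true of cuts. An arc may skip many
levels, and so the order of the first variables affects the cuts far below them.
We show that, under standard assumptions, no algorithm can avoid the cost of this
dependency.

\subsection{Contributions}

Let an $n$-variable Boolean function be given by its truth table, which has
length $L = 2^n$. We prove the following about finding an order that minimises
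the maximum $1$-level cut of its reduced BDD. All three results hold whether or
not arcs to either terminal are counted.
\begin{itemize}
\item For $0 < \varepsilon \leq 1$, an order within a factor $1+\varepsilon$ of
  the optimum can be found in $(2/\varepsilon)^{O(n)} =
  L^{O(\log(2/\varepsilon))}$ time (Thm.~\ref{thm:scheme}).

\item Under ETH, an optimal order cannot be found in $2^{o(n \log n)} =
  L^{o(\log \log L)}$ time, and neither can one within a factor $1+n^{-5}$
  (Thm.~\ref{thm:lower}).

\item Under Gap-ETH, there is a $c > 0$ such that, for every sufficiently small
  fixed $\varepsilon$, the factor $1+\varepsilon$ cannot be achieved in
  $O((1/\varepsilon)^{cn})$ time (Thm.~\ref{thm:lower}).
\end{itemize}
So, the size of a BDD can be minimised in time polynomial in $L$, whereas under
ETH its cut cannot. The lower bounds hold for total functions that have BDDs of
polynomial size.

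Section~\ref{sec:upper} compares the two objectives and gives the approximation
scheme. Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries} \label{sec:preliminaries}

We write $[\phi]$ for $1$ if $\phi$ holds and for $0$ otherwise. We identify $\B
= \{\bot,\top\}$ with $\{0,1\}$ and write $\oplus D$ for the parity of the
variables in $D$, where $\oplus \emptyset = 0$.

\subsection{Binary Decision Diagrams and their Cuts}

Let $f$ be a Boolean function and $\pi$ an order of its $n$ variables. We write
$u \prec v$ if $u$ precedes $v$. A \emph{prefix} is the set of the first $t$
variables, for some $t$. The (reduced ordered) BDD of $f$ has one node for each
distinct non-constant subfunction that arises from fixing the variables of a
prefix. The node is labelled with the first variable on which it depends, and its
two arcs lead to its cofactors on that variable. The constants are the
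\emph{terminals}.

An arc \emph{crosses} the prefix $S$ if it leaves a node labelled in $S$ and does
not enter such a node. We use two immediate consequences of these definitions.
\begin{itemize}
\item[(N)] The nodes labelled $v$ are the distinct subfunctions that arise from
  fixing all variables before $v$ and that depend on $v$. In particular,
  restricting $f$ does not increase the number of nodes with a given label.

\item[(A)] If the root is labelled in $S$, then each assignment to $S$ selects
  one arc that crosses $S$. This arc leads to the resulting subfunction, and
  every crossing arc is selected by some assignment.
\end{itemize}

\begin{definition} \label{def:cut}
  For $B \subseteq \B$, the \emph{cut at} a prefix $S$ is the number of arcs that
  cross $S$ and lead to a node or to a terminal in $B$. Let $C^B(f,\pi)$ be the
  maximum of this over all prefixes, and let $\opt^B(f) = \min_\pi C^B(f,\pi)$.
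  An order $\pi$ is \emph{$\rho$-optimal} if $C^B(f,\pi) \leq \rho \cdot
  \opt^B(f)$.
\end{definition}

The number $C^B(f,\pi)$ is the maximum $1$-level cut $C^B_{1:f}$ of
\cite{Cuts2023}. We omit their auxiliary arc to the root, which is alone in any
cut that contains it.

\subsection{Complexity Assumptions}

Consider 3-CNF formulae with $\mu$ clauses and deterministic algorithms. By the
Sparsification Lemma, the \emph{Exponential Time Hypothesis} (ETH) implies that
satisfiability cannot be decided in $2^{o(\mu)}$ time~\cite{Impagliazzo2001}. We
use \emph{Gap-ETH}~\cite{Dinur2016,Manurangsi2017} in the following form: there
are constants $\eta, \delta > 0$ such that no $O(2^{\delta \mu})$ time algorithm
distinguishes satisfiable formulae from those where every assignment falsifies at
least $\eta \mu$ clauses.

\section{Variable Orders with a Small Cut} \label{sec:upper}

We first determine, up to a factor of two, how much is lost by minimising the
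number of nodes instead of the cut.

\begin{proposition} \label{prop:size}
  Let $B = \B$. For a non-constant $f$, every order with the fewest nodes is
  $\frac{n+1}{2}$-optimal. For every odd $n \geq 3$, there is an $f$ with
  $\opt^B(f) \leq 4$ such that $C^B(f,\pi) \geq n+1$ for every order $\pi$ with
  the fewest nodes.
\end{proposition}
\begin{proof}
  Suppose $N' \geq 1$ nodes are labelled in $S$. At least $N'-1$ of their $2N'$
  arcs stay among them, so the cut at $S$ is at most $N'+1$.\footnote{In
    \cite{Cuts2023}, the bound $N+1$ for a BDD with $N$ nodes is stated for
    arbitrary cuts. It fails in that generality: the BDD of $x_0 \wedge (x_1
    \oplus x_2)$ has four nodes, and six arcs leave the set consisting of the
    root and both $x_2$ nodes.} Let $N$ be the least number of nodes. Every order
  has a level with at least $N/n$ nodes, so $\opt^B(f) \geq \max(2, 2N/n)$. Hence,
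  $N+1 \leq \frac{n+1}{2} \opt^B(f)$.

  For $n = 2k+1$, let $f_{k+1} = y_{k+1}$, $f_i = (x_i \mathbin{?} y_i :
  f_{i+1})$, and $f = f_1$. In the order $y_{k+1}, x_k, y_k, \dots, x_1, y_1$,
  the BDD only remembers the value of $f_{i+1}$ when it reaches $x_i$. It has two
  $x_i$ nodes with a common $y_i$ child, and all cuts are at most $4$.

  The order $x_1, y_1, \dots, x_k, y_k, y_{k+1}$ has one node per variable, and
  hence so does every order with the fewest nodes. By (N), $f_i$ then has only
  one $x_i$ node. If $y_i \prec x_i$, the two values of $y_i$ would give two such
  nodes, since $f_{i+1}$ is not constant. So, $x_i \prec y_i$. If a variable of
  $f_{i+1}$ preceded $x_i$, two distinct restrictions of $f_{i+1}$ would again
  give two such nodes. So, $x_i$ precedes all other variables of $f_i$. It
  follows that each of the $k+1$ functions $y_i$ is a node. Their $n+1$ arcs lead
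  to terminals and cross the last prefix.
\end{proof}

This example also shows that the cut at a prefix, here the set of all variables,
depends on the order within that prefix.

\subsection{An Approximation Scheme} \label{sec:scheme}

For $x \notin P$ and $S \supseteq P \cup \{x\}$, let $a(P,x,S)$ be the number of
pairs $(h,b)$ such that $h$ is a subfunction of $f$ obtained by fixing $P$, $h$
depends on $x$, and $h|_{x=b}$ neither depends on a variable of $S$ nor is a
constant outside of $B$. This table is computable from the truth table in
$2^{O(n)}$ time. It is \emph{monotone}: enlarging $S$ does not increase
$a(P,x,S)$.

For an order $x_1, \dots, x_n$ with prefixes $P_0, \dots, P_n$, let
\begin{equation*}
  \sigma(l,r;S) = \sum_{l < i \leq r} a(P_{i-1},x_i,S)
  \enspace ,
\end{equation*}
and call $\max_t \sigma(0,t;P_t)$ the \emph{cost} of the order. By (N),
$\sigma(0,t;P_t)$ is the cut at $P_t$, so the cost is $C^B(f,\pi)$.

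The first half of an order contributes to each cut in the second half. Yet, this
contribution can only decrease from one cut to the next, so its values at a few
prefixes describe it well. Once these are guessed, the two halves can be ordered
independently. Deeper in the recursion we need more such prefixes to keep the
total error small, but there are fewer variables to distribute between them.

\begin{lemma} \label{lem:recursion}
  Let $a$ be any monotone table of non-negative integers, $n^{-1/2} \leq
  \varepsilon \leq 1$, and $R \leq 2n/\varepsilon$ a positive integer. There is
  an algorithm with $(2/\varepsilon)^{O(n)}$ steps that either fails or returns
  an order of cost at most $(1+\varepsilon)R$. It does not fail if some order has
  cost at most $R$.
\end{lemma}
\begin{proof}
  A \emph{task} consists of
  \begin{itemize}
  \item a chain $\Ccal$ of sets, with a least set $P$ of size $l$ and a greatest
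    set $Q$ of size $r > l$,
  \item a budget $\beta(t)$ for each $l < t \leq r$, and
  \item a list $E$ of pairs $(S,\gamma)$ with $S \supseteq Q$ and $\gamma \in
    \{0,\dots,R\}$.
  \end{itemize}
  An ordering of $Q \setminus P$ defines sets $P = P_l \subset \dots \subset P_r
  = Q$. It \emph{solves the task with slack $s \geq 0$} if these include all sets
  in $\Ccal$, $\sigma(l,t;P_t) \leq \beta(t) - s$ for all $t$, and
  $\sigma(l,r;S) \leq \gamma$ for all $(S,\gamma) \in E$. The initial task, at
  depth $0$, has the chain consisting of $\emptyset$ and the set of all
  variables, the constant budget $(1+\varepsilon)R$, and an empty list.

  \emph{Algorithm.} If $r = l+1$, check the only ordering. Otherwise, let $c =
  \lfloor (l+r)/2 \rfloor$, let $d$ be the depth, and let $q_d = 1 + \lfloor
  (d+1)(d+2)/\varepsilon \rfloor$. Enumerate all choices of
  \begin{itemize}
  \item sets $P \subset S_1 \subset \dots \subset S_q \subseteq Q$ with $1 \leq q
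    \leq q_d$ and $\abs{S_1} = c$, such that $\Ccal' = \Ccal \cup
    \{S_1,\dots,S_q\}$ is a chain,
  \item numbers $\gamma_1, \dots, \gamma_q \in \{0,\dots,R\}$, and
  \item a number $\gamma' \in \{0,\dots,\gamma\}$ for each $(S,\gamma) \in E$.
  \end{itemize}
  For each choice, recurse on two tasks. The \emph{upper} task has the sets of
  $\Ccal'$ contained in $S_1$, the budgets $\beta(t)$, and all pairs
  $(S,\gamma')$ and $(S_j,\gamma_j)$. The \emph{lower} task has the sets of
  $\Ccal'$ containing $S_1$, the budgets $\beta(t) - \gamma_{j(t)}$, and all
  pairs $(S,\gamma-\gamma')$. Here, $j(t)$ is the last $j$ with $\abs{S_j} \leq
  t$. If both calls succeed, return the concatenation of their results. If this
  never happens, fail.

  \emph{Soundness.} For $t > c$, the concatenation has $S_{j(t)} \subseteq P_t$.
  By monotonicity, $\sigma(l,c;P_t) \leq \sigma(l,c;S_{j(t)}) \leq
  \gamma_{j(t)}$, so the budget $\beta(t)$ is met. The other conditions are
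  immediate. By induction, any returned ordering solves its task with slack $0$.

  \emph{Completeness.} Fix an order $\pi$ of cost at most $R$, and let $s_d =
  \varepsilon R/(d+1)$. We show by induction on $r-l$ that a call at depth $d$
  succeeds if the positions $l+1,\dots,r$ of $\pi$ solve its task with slack
  $s_d$. This applies to the initial task.

  For $\pi$, the function $\lambda(t) = \sigma(l,c;P_t)$ is non-increasing on $c
  \leq t \leq r$ and has values in $[0,R]$. Let $\Delta = s_d - s_{d+1} =
  \varepsilon R/((d+1)(d+2))$. Put $t_1 = c$ and, for as long as it exists, let
  $t_{j+1}$ be the first $t$ with $\lambda(t) < \lambda(t_j) - \Delta$. This gives
  at most $q_d$ positions. Choose $S_j = P_{t_j}$, $\gamma_j = \lambda(t_j)$, and
  $\gamma' = \sigma(l,c;S)$. Then $\pi$ solves the upper task with slack $s_d$.
  Since $\gamma_{j(t)} \leq \lambda(t) + \Delta$, it solves the lower task with
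  slack $s_{d+1}$. So, both calls succeed.

  \emph{Running time.} A task at depth $d$ has at most $n_d = \lceil n/2^d
  \rceil$ variables, and its list has at most $q_0 + \dots + q_{d-1}$ pairs. Its
  number of choices is therefore at most
  \begin{equation*}
    G_d = (q_d+1)^{n_d+1} \cdot (R+1)^{q_0 + \dots + q_d}
    \enspace .
  \end{equation*}
  Up to a polynomial factor, the algorithm takes $\prod_{d \leq \lceil \log_2 n
    \rceil} 2G_d$ steps. The logarithm of this product is of order
  \begin{equation*}
    \sum_d \frac{n}{2^d} \Big( \log \frac{2}{\varepsilon} + \log(d+2) \Big)
    + \frac{\log^4 n}{\varepsilon} \log(R+1)
    \enspace .
  \end{equation*}
  The sum is $O(n \log(2/\varepsilon))$. The last term is $O(n)$, since
  $1/\varepsilon \leq \sqrt{n}$.
\end{proof}

Cuts may be exponentially large, so it remains to round the table.

\begin{theorem} \label{thm:scheme}
  For every $B \subseteq \B$ and $0 < \varepsilon \leq 1$, a
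  $(1+\varepsilon)$-optimal order can be computed from the truth table of $f$ in
  $(2/\varepsilon)^{O(n)}$ time.
\end{theorem}
\begin{proof}
  If $f$ depends on at most one variable, then all orders are optimal. Otherwise,
  $1 \leq \opt^B(f) \leq 2^n$. Let $\varepsilon' = \varepsilon/3$. If
  $\varepsilon' < n^{-1/2}$, then $n! \leq (3/\varepsilon)^{2n}$ and we try all
  orders.

  Otherwise, for $K = 1, 2, \dots$, apply Lem.~\ref{lem:recursion} with
  $\varepsilon'$ and $R = \lfloor n/\varepsilon' \rfloor + n$ to the monotone
  table $\lceil a/u \rceil$, where $u = \varepsilon' K/n$. Each cut is a sum of
  at most $n$ entries, so an order of cost at most $K$ has rounded cost at most
  $R$. Hence, the first success has $K \leq \opt^B(f)$. The order it returns has
  true cost at most $u(1+\varepsilon')R \leq (1+\varepsilon')^2 K \leq
  (1+\varepsilon)K$.
\end{proof}

\section{Lower Bounds} \label{sec:lower}

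We reduce from 3-SAT in two steps. Section~\ref{sec:templates} introduces an
intermediate problem, in which many small diagrams share one variable order and
their cuts add up. Section~\ref{sec:realise} combines these diagrams into a single
Boolean function, and Section~\ref{sec:sat} uses them to encode a formula.

\subsection{Templates and their Load} \label{sec:templates}

Let $U$ be a set of $m$ variables. A \emph{template} is a function $g :
\{0,1\}^U \rightarrow \{0,1\} \times \{0,1,2\}$ of one of five kinds. The
\emph{basic} templates are
\begin{equation*}
  \Stub(v) = (0,v) \enspace , \qquad \Fork(v) = (v,0) \enspace ,
\end{equation*}
and, for $u \neq v$ and $D \subseteq U \setminus \{u,v\}$ with $\abs{D} \leq 2$,
\begin{equation*}
  \Gate(u,v,D) =
  \begin{cases}
    (1,2)         & \text{if } u = 1 \\
    (1, \oplus D) & \text{if } u = 0 \text{ and } v = 1 \\
    (0,0)         & \text{if } u = v = 0 \enspace .
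  \end{cases}
\end{equation*}
The other two are $\Drain = (0, \oplus U)$ and $\Band = (\oplus U, 0)$. We call
the first component of a value its \emph{side}. Every template has side $0$ on the
all-zero input. For large $m$, there are at most $m^4$ templates.

Given an order of $U$, the diagram of a template is defined like a BDD, with one
terminal per value. We add an \emph{entry arc} to its root, which crosses a prefix
$S$ if the root is not labelled in $S$. A node is \emph{two-sided} if it reaches
terminals of both sides, and \emph{one-sided} otherwise.

\begin{definition}
  The \emph{load} of a template at a prefix $S$ is the number of crossing arcs
  that either are the entry arc or leave a two-sided node. A \emph{family} $\Gcal$
  is a set of basic templates with non-negative rational weights. Its load,
  $\load_\Gcal(S)$, is the weighted sum of their loads. Its \emph{value} is
  \begin{equation*}
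    \val(\Gcal) = \min_{\text{orders of } U} \;
    \max_{\text{prefixes } S, \, \abs{S} \geq 2} \load_\Gcal(S)
    \enspace .
  \end{equation*}
\end{definition}

When families are combined, their weights add up. We write $\Arc(u,v,D)$ for
$\Gate(u,v,D)$ together with $\Stub(v)$, both with the same weight.

\begin{lemma} \label{lem:loads}
  The load of a basic template is at most $16$. The load of $\Stub(v)$ is $[v
  \notin S]$, and that of $\Fork(v)$ is $1 + [v \in S]$. If all of $D$ comes
  after both $u$ and $v$, then the load of $\Arc(u,v,D)$ is
  \begin{equation*}
    2 + [u \prec v] \cdot [u \in S] \cdot [D \cap S = \emptyset]
    \enspace .
  \end{equation*}
\end{lemma}
\begin{proof}
  A basic template depends on at most four variables, so (A) gives the first
  claim. The single node of $\Stub(v)$ is one-sided and that of $\Fork(v)$ is
  two-sided.

  If $u \prec v$, the gate has one $u$ node and one $v$ node, and these are its
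  two-sided nodes. Its load is $1$ before $u$, then $2$ until $v$, and $2 + [D
  \cap S = \emptyset]$ after $v$. If $v \prec u$, its two-sided nodes are the root
  and the $u$ node for $v = 0$. Both arcs of the root end on the level of $u$, and
  both arcs of this $u$ node lead to terminals. So, its load is $1$ before $v$ and
  $2$ after $v$. Adding $[v \notin S]$ gives the formula in both cases.
\end{proof}

That is, an $\Arc$ remembers which of $u$ and $v$ came first until a variable of
$D$ is reached.

\subsection{From Templates to a BDD} \label{sec:realise}

Let $m$ be sufficiently large and let $\Gcal$ have total weight $1$. We construct
a function $f$ on three sets of variables, $A$, $U$, and $T$. The variables in
$A$ select a copy of a template, whose terminals are replaced by functions of $T$.
An order is \emph{regular} if $A$ comes first, then $U$, and then $T$. We make no
attempt to optimise the constants.

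\paragraph{Tags.}
Choose a prime $p \in [m,2m]$. The set $T$ consists of $96$ blocks of $2p$
variables each. For an assignment $\vec{t}$ to $T$, let $t_j$ be its number of
ones in block $j$. For $s \in \{0,1\}$ and $c \in \F_p^{24}$, define
\begin{equation*}
  h_s(\vec{t}\,) = \Big( \sum_{j=1}^{96} j^{24s+e} \, t_j \Big)_{0 \leq e < 24}
  \in \F_p^{24}
  \qquad \text{and} \qquad
  \tau_{s,c}(\vec{t}\,) = [h_s(\vec{t}\,) = c]
  \enspace .
\end{equation*}
We call the functions $\tau_{s,c}$ \emph{tags}. Any $48$ columns of the matrix of
$(h_0,h_1)$ form an invertible Vandermonde matrix. Hence, if a subset of $T$ has
at least $p$ variables from each of $48$ blocks, then varying only these variables
makes $(h_0,h_1)$ attain all $p^{48}$ values.

\paragraph{Addresses.}
Choose $\ell$ with $p^{18} \leq 2^\ell < 2p^{18}$, and let $M = 4^\ell$. The set
$A$ has $2\ell$ variables. Its $M$ assignments are the \emph{addresses} $\alpha =
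(\alpha_0,\alpha_1)$, with two halves of $\ell$ bits each. We assign a template
$g_\alpha$ to every address, in any way with the following multiplicities:
$\Band$ gets $M/4$ addresses, a template of weight $\omega$ in $\Gcal$ gets
$\lfloor \omega M/64 \rfloor$, and $\Drain$ gets the rest. So, all but at most
$17M/64$ addresses have the template $\Drain$.

\paragraph{The function.}
There are at most $6m^4 2^\ell \leq p^{23}$ triples of a template, a value, and
half an address. Fix an injection $\code$ from these triples to the vectors in
$\F_p^{24}$ with first coordinate $0$. Let
\begin{equation*}
  f(\alpha, \vec{u}, \vec{t}\,) =
  \tau_{s, \, \code(g_\alpha, \, g_\alpha(\vec{u}), \, \alpha_s)}(\vec{t}\,)
  \enspace ,
\end{equation*}
where $s$ is the side of $g_\alpha(\vec{u})$ plus the parity of $\alpha$, modulo
$2$.

A tag only reveals half of an address. So there are few tags, and yet two tags
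with different $s$ identify the address. This is why two-sided nodes will dominate
the cut.

\begin{lemma} \label{lem:irregular}
  If $\pi$ is not regular, then $C^\emptyset(f,\pi) \geq 47M/32$.
\end{lemma}
\begin{proof}
  Let $S^*$ be the shortest prefix with at least $p$ variables from each of $48$
  blocks. Each of the other $48$ blocks has more than $p$ variables outside of
  $S^*$. Let $\rho$ fix some variables of $S^* \cap T$, and evaluate $h_s(\rho)$
  with all other variables set to $0$. Since $(h_0,h_1)$ is still onto, the
  restricted tag $\tau_{s,c}|_\rho$ is not constant and determines both $s$ and
  $c - h_s(\rho)$. For a tag that occurs in $f$, the first coordinate of $c -
  h_s(\rho)$ is zero if $\rho$ is all-zero, and non-zero if $\rho$ has a single
  one.

  \emph{Case 1: some $v \in A \cup U$ is not in $S^*$.} We fix the other
  variables of $A \cup U$ such that the two values of $v$ select tags with
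  different $s$. If $v \in A$, set all of them to $0$. If $v \in U$, take a $\Band$
  address and set the rest of $U$ to $0$. After also fixing $S^* \cap T$ by
  $\rho$, the two cofactors on $v$ determine $(h_0(\rho),h_1(\rho))$. So, fixing
  $S^*$ yields at least $p^{48}$ distinct non-constant subfunctions of $f$. By
  (A), the cut at $S^*$ is at least $p^{48} \geq 2M$.

  From now on, $A \cup U \subseteq S^*$. In particular, both children of any node
  labelled in $A \cup U$ are non-constant. So, it suffices to find $47M/64$ nodes
  with the same such label.

  \emph{Case 2: some $y \in U \cup T$ precedes the last variable $v$ of $A$.}
  Take one of the $M/2$ assignments to $A \setminus \{v\}$ and set all other
  variables before $v$ to $0$. We examine the resulting subfunction where the
  remaining variables of $U$ are $0$. The two values of $v$ give addresses of
  opposite parity and hence tags with different $s$. So, the subfunction depends
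  on $v$. Each tag reveals a different half of its address, so the subfunction
  determines the assignment to $A \setminus \{v\}$. This gives $M/2$ nodes
  labelled $v$.

  For at least $M/2 - 17M/64 = 15M/64$ of these assignments, both addresses have
  the template $\Drain$. For these, repeat the above with $y = 1$. As $\Drain$
  always has side $0$, we again obtain distinct nodes labelled $v$. They also
  differ from the previous ones. If $y \in T$, this is shown by the first
  coordinate of $c - h_s(\rho)$. If $y \in U$, their tags encode $\Drain$ with the
  value $(0,1)$, whereas $\Drain$ previously only occurred with $(0,0)$. In total,
  we have $47M/64$ nodes.

  \emph{Case 3: $A$ comes first, but some $y \in T$ precedes the last variable $v$
    of $U$.} Choose a $\Band$ address, the parity of $U \setminus \{v\}$, and the
  value of $y$. Set the other variables of $T$ before $v$ to $0$. The two
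  cofactors on $v$ are restricted tags with different $s$. They determine $y$ by
  the first coordinate, and then the address and the parity by their codes. This
  gives $4 \cdot M/4$ nodes labelled $v$.
\end{proof}

\begin{lemma} \label{lem:regular}
  If $\pi$ is regular, then for every $B \subseteq \B$,
  \begin{equation*}
    C^B(f,\pi) = M + \frac{M}{64} \max_{\abs{S} \geq 2} \load_\Gcal(S)
    \pm O(p^{25})
    \enspace ,
  \end{equation*}
  where $S$ ranges over the prefixes of the order that $\pi$ induces on $U$.
\end{lemma}
\begin{proof}
  By (A), the cuts within $A$ are at most $M$. As in the first half of Case~2
  above, the last level of $A$ has $M/2$ distinct nodes. So, exactly one arc per
  address crosses $A$. We regard it as the entry arc of $g_\alpha$.

  For a fixed address, distinct values of $g_\alpha$ become distinct tags. Hence,
  the nodes labelled in $U$ that are reachable from $\alpha$ form a copy of the
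  diagram of $g_\alpha$. None of their arcs leads to a terminal of the BDD, as
  tags are not constant. A two-sided node reaches tags with both values of $s$,
  so it determines $\alpha$ and belongs to only one copy. A one-sided node is
  determined by the template, one of its at most $2m$ nodes, $s$, and $\alpha_s$.
  So, there are $O(m^5 2^\ell) = O(p^{23})$ one-sided nodes in the entire BDD.

  Up to $O(p^{23})$, the cut at $A \cup S$ is therefore the sum over all addresses
  of the load of $g_\alpha$ at $S$. If $\abs{S} \geq 2$, then $\Drain$ has load
  $0$ and $\Band$ has load $4$. The sum is then $M + \frac{M}{64} \load_\Gcal(S)$,
  up to a rounding error of $16m^4$. If $\abs{S} = 1$, then $\Drain$ has load $0$
  and $\Band$ has load $2$, so the sum is at most $M/2 + 16M/64 < M$.

  Finally, an arc that crosses a longer prefix either crosses $A \cup U$ or leaves
  a node labelled in $T$. Such a node is a restricted tag. There are at most
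  $2p^{24}$ of these on each level and $O(p^{25})$ in total.
\end{proof}

\begin{theorem} \label{thm:realise}
  Given a family $\Gcal$ of total weight $1$ on a sufficiently large number $m$ of
  variables, one can compute in polynomial time an integer $M$ and a BDD for a
  function $f$ of $\Theta(m)$ variables such that, for every $B \subseteq \B$,
  \begin{equation*}
    \opt^B(f) / M = 1 + \val(\Gcal)/64 \pm O(m^{-11})
    \enspace .
  \end{equation*}
\end{theorem}
\begin{proof}
  Loads are at most $16$ and $M \geq p^{36}$. So, by Lem.~\ref{lem:regular}, the
  maximum cut of a regular order is at most $(5/4 + o(1))M$. By
  Lem.~\ref{lem:irregular}, every optimal order is then regular, and the formula
  follows from Lem.~\ref{lem:regular}. There are $2\ell + m + 192p$ variables. To
  build the BDD in a regular order, attach the template diagrams and the tags to a
  decision tree on $A$, and reduce the result. All of these have polynomial size.
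\end{proof}

\subsection{From a Formula to Templates} \label{sec:sat}

Let $\Phi$ be a 3-CNF formula with $\mu$ clauses and at most $3\mu$ variables. By
repeating literals, every clause has exactly three of them. For an integer $\kappa
\geq 1$, let $k = 3^\kappa$ and $r = 2k-1$. Split the clauses into as few groups
of at most $\kappa$ as possible, and do the same with the variables. The set $U$
consists of a set $X$ with one element per group of clauses, a set $Y$ with one
element per group of variables, and $4k$ \emph{markers}
\begin{equation*}
  w_0, \; w_1, \; z_1, \; w_2, \; z_2, \; \dots, \; w_r, \; z_r, \; w_{r+1}
  \enspace .
\end{equation*}

An order of $U$ is \emph{aligned} if the markers occur in this sequence. In an
aligned order, the \emph{slot} $j(v) \in \{0,\dots,r\}$ of $v \in X \cup Y$ is the
number of markers $z_b$ before $v$. We call $x \in X$ \emph{proper} if $j(x) < k$
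and $y \in Y$ \emph{proper} if $j(y) \geq k$. The slot of a proper $x$ selects one
literal in each of its clauses, and the slot of a proper $y$ assigns values to its
variables. There are $k$ slots in either case, so we can fix these encodings such
that all selections and all assignments occur.

For $1 \leq b \leq r$, let $S_b$ be the set of elements before $z_b$, and let
$S_{r+1} = U$. Then $v \in S_b$ if and only if $j(v) < b$, and $z_i \in S_b$ if
and only if $i < b$. The \emph{score} of a family in an aligned order is the sum
of its loads at $S_1, \dots, S_{r+1}$. We first make the score count falsified
clauses and then turn this sum into a maximum. Below, a \emph{constant} is an
easily computed number that is the same for all aligned orders.

\begin{lemma} \label{lem:unary}
  Let $v \in X \cup Y$ and let $\psi : \{0,\dots,r\} \rightarrow \mathbb{Z}$ have
  absolute value at most $H$. There is a family of total weight $O(kH)$ whose
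  score is $\psi(j(v))$ plus a constant.
\end{lemma}
\begin{proof}
  By Lem.~\ref{lem:loads} and up to constants, the score of $\Fork(v)$ is $-j(v)$
  and that of $\Arc(z_i,v,\emptyset)$ is $(r+1-i) \cdot [j(v) \geq i]$. Give the
  former the weight $2H$. For $1 \leq i \leq r$, give the latter the weight $(2H +
  \psi(i) - \psi(i-1))/(r+1-i) \geq 0$. The sum telescopes.
\end{proof}

The next lemma is where we use that an arc depends on the order at both of its
ends: $x$ decides whether the arc exists, and $y$ decides how long it is.

\begin{lemma} \label{lem:binary}
  Let $x \in X$, $y \in Y$, and $\varphi : \{0,\dots,k-1\} \times \{k,\dots,r\}
  \rightarrow \{0,1\}$. There is a family of total weight $O(k^4)$ whose score,
  minus a constant, is $\varphi(j(x),j(y))$ if $x$ and $y$ are both proper, and at
  least $1$ otherwise.
\end{lemma}
\begin{proof}
  Write $s = j(x)$ and $t = j(y)$, and suppose first that $s < k \leq t$. For $1
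  \leq i < k < b \leq r$, both $y$ and $z_b$ come after $x$ and $z_i$. So, by
  Lem.~\ref{lem:loads}, we have the scores
  \begin{align*}
    \Arc(z_i,x,\{y,z_b\}) &: \quad 2(r+1) + [s \geq i] \cdot (\min(t,b) - i) \enspace , \\
    \Arc(x,z_i,\{y,z_b\}) &: \quad 2(r+1) + [s < i] \cdot (\min(t,b) - s) \enspace .
  \end{align*}
  Call a function of $(s,t)$ \emph{separable} if it has the form $\psi(s) +
  \chi(t)$. Up to separable functions, the two scores are $+e_{i,b}$ and
  $-e_{i,b}$, where $e_{i,b} = [s \geq i] \cdot \min(t,b)$.

  Taking differences in both arguments writes $\varphi$ as a separable function
  plus $\sum_{i,b} d_{i,b} [s \geq i][t \geq b]$, with integers $\abs{d_{i,b}}
  \leq 2$. We have $[t \geq b] = \min(t,b) - \min(t,b-1)$ and $\min(t,k) = k$.
  Hence, $\varphi$ is a separable function plus $\sum_{i,b} c_{i,b} e_{i,b}$, with
  integers $\abs{c_{i,b}} \leq 4$. Take the first $\Arc$ with weight $c_{i,b}$ if
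  this is positive, and the second with weight $-c_{i,b}$ otherwise.

  This family has total weight $O(k^2)$, so its score lies between $0$ and
  $O(k^3)$ in every aligned order. If $x$ and $y$ are proper, its score is
  $\varphi(s,t) + \psi(s) + \chi(t)$ for some integer functions $\psi$ and $\chi$.
  Normalising to $\chi(k) = 0$ shows that both are bounded in absolute value by
  some $H = O(k^3)$.

  Now add two families from Lem.~\ref{lem:unary}. The one for $x$ contributes
  $-\psi(s)$ if $x$ is proper and $H+1$ otherwise. The one for $y$ contributes
  $-\chi(t)$ if $y$ is proper and $H+1$ otherwise. If both are proper, this leaves
  $\varphi(s,t)$. If not, it leaves at least $0 + (H+1) - H = 1$.
\end{proof}

\begin{lemma} \label{lem:sat}
  One can list $(k\mu)^{O(k)}$ pairs $(\Gcal,K)$, in time polynomial in $k\mu$
  for each, where $\Gcal$ has total weight $\Theta(k^5\mu)$ and $K = O(k^5\mu)$,
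  such that:
  \begin{enumerate}
  \item If $\Phi$ is satisfiable, then $\val(\Gcal) \leq K$ for some pair.
  \item If every assignment falsifies at least $F \geq 1$ clauses, then
    $\val(\Gcal) \geq K + F/(4k)$ for all pairs.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For each of the $3\mu$ occurrences of a literal, apply Lem.~\ref{lem:binary} to
  the group $x$ of its clause and the group $y$ of its variable. Here, $\varphi =
  1$ if and only if $x$ selects this occurrence and $y$ makes it false. Let
  $\Hcal$ combine these families and let $\Gamma$ be the sum of their constants.

  If $\Phi$ is satisfiable, some choice of slots gives $\Hcal$ the score $\Gamma$.
  In the second case, its score is at least $\Gamma + F$ in every aligned order.
  To see this, read off an assignment from $Y$, with arbitrary values for improper
  groups. Every occurrence contributes at least $0$. In each falsified clause, one
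  contributes at least $1$: any occurrence if $x$ is improper, and the selected
  one otherwise.

  Choose an integer $\Lambda = \Theta(k^4\mu)$ that is at least $\mu$ and at least
  $16$ times the total weight of $\Hcal$. So, $\load_\Hcal \leq \Lambda$ in every
  order. We list one pair for each vector $(\theta_1,\dots,\theta_{r+1})$ of
  multiples of $1/(4k)$ in $[0,\Lambda]$ with $\sum_b \theta_b \leq \Gamma + 1/2$.
  Its family $\Gcal$ consists of $\Hcal$ together with
  \begin{itemize}
  \item $\Fork(w_b)$ with weight $\Lambda - \theta_b$, for $1 \leq b \leq r+1$,
  \item $\Stub(z_b)$ with weight $\Lambda - \theta_b$, for $1 \leq b \leq r$, and
  \item $\Arc(v',v,\emptyset)$ with weight $2\Lambda$, for each marker $v$ and its
    successor $v'$ in the sequence of markers.
  \end{itemize}
  Let $K_0 = 2\sum_{b \leq r} (\Lambda - \theta_b) + (\Lambda - \theta_{r+1}) +
  4\Lambda(4k-1)$ and $K = K_0 + \Lambda$. By Lem.~\ref{lem:loads}, an aligned
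  order has
  \begin{equation} \label{eq:spikes}
    \load_\Gcal(S) = K_0 + \load_\Hcal(S)
    + \sum_{b=1}^{r+1} (\Lambda - \theta_b) \cdot [w_b \in S] \cdot [z_b \notin S]
    \enspace ,
  \end{equation}
  where $[z_{r+1} \notin S]$ is read as $1$. In particular, $\load_\Gcal(S_b) = K
  + \load_\Hcal(S_b) - \theta_b$.

  Suppose $\Phi$ is satisfiable, and take slots with score $\Gamma$. Place the
  elements of slot $j$ between $z_j$ and $w_{j+1}$, and those of slot $0$ between
  $w_0$ and $w_1$. Let $\theta_b$ be $\load_\Hcal(S_b)$ rounded up to a multiple
  of $1/(4k)$. Since $r+1 = 2k$, this vector is listed. The load at each $S_b$ is
  then at most $K$. At all other prefixes, the sum in \eqref{eq:spikes} vanishes,
  so the load is at most $K_0 + \Lambda = K$.

  Now consider the second case and any listed vector. In an aligned order, the
  average of the loads at $S_1, \dots, S_{r+1}$ is at least $K + (F - 1/2)/(2k)
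  \geq K + F/(4k)$. Each of these prefixes contains $w_0$ and $w_1$, and so counts
  towards the value. In an order that is not aligned, some marker $v$ comes after
  its successor $v'$. By Lem.~\ref{lem:loads}, the load at $U$ is then at least
  $K_0 + 2\Lambda \geq K + F$.
\end{proof}

\subsection{The Cost of Precision}

Combining the two steps gives lower bounds that match both exhaustive search and
Thm.~\ref{thm:scheme}, up to the constant in the exponent.

\begin{theorem} \label{thm:lower}
  Fix any $B \subseteq \B$. Let an $n$-variable function be given by its truth
  table.
  \begin{enumerate}
  \item Under ETH, no algorithm computes a $(1+n^{-5})$-optimal order, and hence
    none computes an optimal order, in $2^{o(n \log n)}$ time.
  \item Under Gap-ETH, there are $c, \varepsilon_0 > 0$ such that, for every fixed
    $0 < \varepsilon < \varepsilon_0$, no algorithm computes a
    $(1+\varepsilon)$-optimal order in $O((1/\varepsilon)^{cn})$ time.
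  \end{enumerate}
  Both hold even if a BDD of size polynomial in $n$ is also given.
\end{theorem}
\begin{proof}
  Let $\mu$ be large, $3 \leq k \leq \sqrt{\mu}$, and $1/\mu \leq \eta \leq 1$.
  Then $m = \abs{U} = \Theta(\mu/\kappa)$. Scale each family of
  Lem.~\ref{lem:sat} to total weight $1$. For $F \geq \eta\mu$, this scales $K$ to
  $O(1)$ and the gap to $\Omega(\eta/k^6)$. Now apply Thm.~\ref{thm:realise}. Its
  error $O(m^{-11})$ is negligible, since $\eta/k^6 \geq \mu^{-4}$.

  So, for an absolute constant $c_1 > 0$, we obtain $\mu^{O(k)}$ functions $f$,
  each with $n = \Theta(\mu/\kappa)$ variables and a threshold $K_f$, such that
  \begin{itemize}
  \item if $\Phi$ is satisfiable, then $\opt^B(f) \leq K_f$ for some $f$, and
  \item if every assignment falsifies at least $\eta\mu$ clauses, then $\opt^B(f)
    > (1 + c_1\eta/k^6) K_f$ for all $f$.
  \end{itemize}
  A $(1 + c_1\eta/k^6)$-optimal order for each $f$ therefore tells the two cases
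  apart. Writing down a truth table and evaluating an order take $2^{O(n)}$ time.

  For the first claim, let $\eta = 1/\mu$ and let $k$ be the largest power of $3$
  that is at most $\sqrt{\mu}$. Then $n = \Theta(\mu/\log\mu)$ and $c_1\eta/k^6
  \geq n^{-5}$. A $2^{o(n \log n)}$ time algorithm would decide satisfiability in
  $\mu^{O(\sqrt{\mu})} \cdot 2^{o(\mu)} = 2^{o(\mu)}$ time.

  For the second claim, take $\eta$ and $\delta$ from Gap-ETH and let $k$ be the
  largest power of $3$ with $c_1\eta/k^6 \geq \varepsilon$. For small
  $\varepsilon$, we have $\kappa = \Theta(\log(1/\varepsilon))$. Hence, $n \leq
  c_2\mu/\log_2(1/\varepsilon)$, where $c_2$ does not depend on $\varepsilon$. The
  number of functions is polynomial in $\mu$, and each would be handled in
  $2^{O(n)} + O(2^{c c_2 \mu})$ time. With $c = \delta/(2c_2)$ and a sufficiently
  small $\varepsilon_0$, the total is $O(2^{\delta\mu})$.
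\end{proof}

The same proof applies to algorithms that only estimate the number $\opt^B(f)$
within the stated factor. With $k = 3$ and $\eta = 1/\mu$, it also shows that
computing $\opt^B(f)$ from a BDD is NP-hard under polynomial-time Turing
reductions.

\section{Conclusion} \label{sec:conclusion}

Minimising the maximum $1$-level cut of a BDD is a different problem from
minimising its size. An order with the fewest nodes can have a cut that is
$\Theta(n)$ times too large. Under ETH, the exact optimum cannot be found from the
truth table in $2^{o(n \log n)}$ time, so no dynamic program over subsets of the
variables finds it in $2^{O(n)}$ time. Yet, a factor $1+\varepsilon$ is achievable
in $(2/\varepsilon)^{O(n)}$ time. Under Gap-ETH and for small fixed $\varepsilon$,
only the constant in this exponent can be improved.

\subsection{Related and Future Work}

Levelised cuts, their variants for each set of terminals, and their connection to
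memory are due to S{\o}lvsten and Van de Pol~\cite{Cuts2023}. We are not aware of
earlier work on optimising them over variable orders.

For a function given as a BDD, minimising the size is NP-hard~\cite{Bollig1996},
even within any constant factor~\cite{Sieling2002}. Bollig~\cite{Bollig2016}
proves NP-hardness for the width and compares the orders that are optimal for size
and for width. From a truth table, both measures are minimised in $2^{O(n)}$ time
by the method of \cite{Friedman1990}. Tani~\cite{Tani2020} gives a faster quantum
algorithm for the size, and Ebendt and Drechsler~\cite{Ebendt2005} examine how far
the method extends to objectives based on paths.

The closest lower bounds that we know of are those of Ilango~\cite{Ilango2020} for
circuits and of Glinskih and Riazanov~\cite{Glinskih2024} for branching programs,
including ordered BDDs. Under ETH, they exclude $L^{o(\log \log L)}$ time for
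minimising the size of a \emph{partial} function. As noted in \cite{Glinskih2024},
this cannot carry over to the BDD size of total functions, because of
\cite{Friedman1990}. Thm.~\ref{thm:lower} obtains the same bound for total
functions when the objective is the cut.

Several of our tools are standard. Encoding a group of variables in the position
of one element follows Lokshtanov, Marx, and Saurabh~\cite{Lokshtanov2018}. Our
algorithm uses recursion on the first half of a permutation~\cite{Gurevich1987},
the scaling of weights~\cite{Ibarra1975}, and the approximation of a monotone
function by a few of its values~\cite{Halman2014}. Bentert et
al.~\cite{Bentert2025} study exponential-time approximation for vertex orderings
of graphs, where subset dynamic programming already gives an exact solution.

The maximum $2$-level cut is between $1$ and $3/2$ times the maximum $1$-level cut
(cf.~\cite{Cuts2023}). So, Thm.~\ref{thm:scheme} approximates its optimum within
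$\frac{3}{2}(1+\varepsilon)$. Our lower bounds are only proven for $1$-level cuts.
We also leave open the constants in the exponents, e.g.\ whether an optimal order
can be found in $(n!)^{c} \cdot 2^{O(n)}$ time for some $c < 1$. Finally, our
results concern the worst case. How much memory a heuristic aimed at the cut would
save on practical instances remains to be measured.

\subsection{Use Beyond Decision Diagrams}

Lem.~\ref{lem:recursion} only uses that the table $a$ is monotone. Hence, it also
applies to minimising the peak memory of $n$ steps that may be run in any order.
Here, what a step allocates may depend arbitrarily on the set of steps completed
before it. All that is required is that the part which remains allocated is a
non-increasing function of the set of steps completed since.

\end{document}
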